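# One Linear Equation for Solvable Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wang and Zhu (2025) obtained neural scaling laws for linear self-attention from a closed-form solution of its gradient flow on multitask sparse feature regression, to zeroth order in the inverse context length $1/\psi$. Their derivation passes through two Riccati equations, two second-order equations and four constants of integration. We give a short, self-contained proof of their theorem. One ratio, formed from the tangent kernel and the residual, obeys a *first-order linear equation with constant coefficients*. Their formula is the partial fraction decomposition of the residual in this ratio. The proof gives the zeroth-order output for every initialization and corrects a sign in the case of opposite weights. We also justify the expansion: for initial weights of size $O(\psi^{-1/2})$, the remainder after first order is $O(\psi^{-2})$ on bounded intervals of rescaled time. The bound holds for all time if the rescaled initial weights are fixed and, at zeroth order, are either unbalanced or predict the sign of the target correctly.

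## 1 Introduction

The test loss of a transformer often falls as a power of its training time, model size and data size (Kaplan et al., 2020; Hoffmann et al., 2022). Explaining the dependence on time calls for a description of the entire training trajectory. Lyu et al. (2025) gave one for linear self-attention trained in context on *multitask sparse feature regression* (MSFR). Their main result, Theorem 3.1, expands the output in the inverse context length and expresses the leading term as the target plus a difference of two logistic-type fractions.

The formula is compact, but its derivation is long. It converts a pair of Riccati equations into second-order linear equations, relates four integration constants through a conservation law, and solves a quadratic to recover the initial condition. The expansion itself is obtained formally.

The leading-order dynamics also belongs to a well-studied family, that of two-layer linear networks with scalar input and output. Saxe et al. (2014) and Tarmoun et al. (2021) solved such dynamics using the conserved imbalance between the layers. Olmin & Lindsten (2024) integrated a separable equation containing a square root. Xu & Ziyin (2025) and Nam et al. (2025) expressed the weights through a scale factor that solves a Riccati equation. These solutions integrate a nonlinear equation, and their constants must still be converted into those of the theorem. *Is there a quantity whose equation is already linear and whose initial value already supplies the required constants?*

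In this paper we exhibit such a quantity. Appendix A compares our argument with earlier ones and identifies the ingredients we borrow.

**Our Contributions.**

1. We prove the theorem of Lyu et al. (2025) by means of *one first-order linear equation* (Section 3). There is no quadratic to solve and no root to select. We cover every initialization of the zeroth-order flow, and we show that the stated logistic formula needs a change of sign when the initial weights are opposite.

2. We supply *error bounds for the expansion* when the initial weights are of size $O(\psi^{-1/2})$. Smooth dependence on parameters gives the bound for bounded rescaled time. A separate argument, not needed for the main proof, extends it to all time under a nondegeneracy condition on the initialization (Section 4).

## 2 Setup of Framework

**Notations.** A dot denotes $d/dt$ and a prime denotes $d/d\tau$, where $\tau$ is the rescaled time of Section 3.1. The vector $e_s$ is the $s$-th standard basis vector of $\mathbb R^{\mathcal N_s}$. The setting below is that of Lyu et al. (2025).

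### 2.1 Multitask Sparse Feature Regression Problem

Each task $s\in\{1,\dots,\mathcal N_s\}$ has a strength $\Lambda_s\in\mathbb R$ and a context length $\psi_s$. An example from task $s$ has feature $\pm e_s$ and label $\pm\Lambda_s$, with matching signs. Define

$$u_s=(e_s,\Lambda_s),\qquad q_s=(e_s,0)\qquad\text{in }\mathbb R^{\mathcal N_s+1}.$$

A prompt $\Phi$ is a matrix with $\psi_s$ context columns $\pm u_s$ followed by a query column $\pm q_s$. Whatever the signs,

$$H_s:=\Phi\Phi^T=\psi_s\,(H_s^0+\epsilon_sH_s^1),\qquad H_s^0=u_su_s^T,\quad H_s^1=q_sq_s^T,\quad \epsilon_s=1/\psi_s. \tag{1}$$

Of the $N$ training prompts, $\#_s$ come from task $s$. We write $p_s=\#_s/N$.

### 2.2 Linear Self-Attention Block

The prediction for the query is $[V\Phi\Phi^TW_{KQ}\Phi]_{s,\psi_s+1}$. Let $v_s^T$ be row $s$ of $V$ and let $w_s$ be column $s$ of $W_{KQ}$. The prediction is then $\pm f_s$, where $f_s=v_s^TH_sw_s$ and the sign is that of the query. The empirical squared loss is therefore $\frac12\sum_sp_s(f_s-\Lambda_s)^2$.

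## 3 A Short Solution of Linear Self-Attention

Section 3.1 defines the orders of the expansion. Section 3.2 states the theorem, and Section 3.3 proves it.

### 3.1 In-Context Learning Dynamics

Different tasks involve different weights, so we fix a task and drop the subscript $s$. Gradient flow reads

$$\dot v=-p\,(f-\Lambda)Hw,\qquad \dot w=-p\,(f-\Lambda)Hv,\qquad f=v^THw. \tag{2}$$

Following Lyu et al., we treat $\epsilon$ in Eq. (1) as a free parameter, keeping $\psi$ and the initial weights fixed. If $f(t;\epsilon)$ is the resulting output, then

$$f^0(t)=f(t;0),\qquad f^1(t)=\partial_\epsilon f(t;0),$$

and the actual output is $f(t;1/\psi)$. These are the coefficients that matching powers of $\epsilon$ produces.

In the variables $\bar v=\sqrt\psi\,v$, $\bar w=\sqrt\psi\,w$ and $\tau=p\psi t$, the factor $\psi$ disappears:

$$\bar v'=(\Lambda-f)M\bar w,\qquad \bar w'=(\Lambda-f)M\bar v,\qquad f=\bar v^TM\bar w,\qquad M=H^0+\epsilon H^1. \tag{3}$$

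This is the gradient flow of $\ell=\frac12(f-\Lambda)^2$. Hence $z=(\bar v,\bar w)$ satisfies $\int_0^\tau|z'|^2\le\ell(0)$, and so $|z(\tau)-z(0)|\le\sqrt{\tau\ell(0)}$. Solutions therefore exist for all $\tau\geq0$ and every real $\epsilon$.

### 3.2 Solution of In-Context Learning Dynamics

To bound an error as $\psi$ grows, we must specify the scale of the initialization. We use the scale that keeps the initial prediction bounded. The closed forms do not need this assumption.

**Assumption 3.1.** $\Lambda$ and the entries of $\sqrt\psi\,v(0)$ and $\sqrt\psi\,w(0)$ are at most $B$ in absolute value.

Put $G=\psi H^0$. The constants of Lyu et al. are

$$a=p\psi(\Lambda^2+1),\qquad f_0=f^0(0),\qquad 2C=g_0h_0,\qquad \lambda=\sqrt{4\Lambda^2+2C},$$

where $g_0$ and $h_0$ are the initial values of $(v+w)^TG(v+w)$ and $(v-w)^TG(v-w)$. Both are nonnegative, so $C\geq0$. We call the initialization *unbalanced* if $C>0$.

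**Procedure sketch.** At zeroth order, the output $f$ and the normalized tangent kernel $k=v^TGv+w^TGw$ move on the hyperbola $k^2-4f^2=2C$. The point $(\Lambda,-\lambda)$ lies on the other branch. We track the slope $m=(k+\lambda)/(f-\Lambda)$ of the line joining the two points. This slope satisfies $\dot m=a(\lambda m+4\Lambda)$, and $f$ is a rational function of it.

**Theorem 3.1** (Lyu et al., 2025, with an error bound and a corrected sign).

*(i) Under Assumption 3.1, for each $T>0$ there is a constant $K$, depending only on $B$, $T$ and $\mathcal N_s$, such that the actual output satisfies*

$$|f(t)-f^0(t)-\epsilon f^1(t)|\le K\epsilon^2,\qquad |f^1(t)|\le K\qquad\text{for }0\le p\psi t\le T.$$

*(ii) If $C>0$ and $f_0\ne\Lambda$, then for all $t\geq0$,*

$$f^0(t)=\Lambda+\frac\lambda2\left[\frac1{1+Pe^{a\lambda t}}-\frac1{1+Qe^{a\lambda t}}\right], \tag{4}$$

*where*

$$P=\frac{4f_0\Lambda+2C+\lambda\sqrt{4f_0^2+2C}}{2(f_0-\Lambda)(\lambda-2\Lambda)},\qquad Q=P\,\frac{2\Lambda-\lambda}{2\Lambda+\lambda}.$$

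*(iii) If $v(0)=\pm w(0)$, then $C=0$ and $\pm f_0\geq0$. Whenever $C=0$ and $\Lambda f_0\neq0$, for all $t\geq0$,*

$$f^0(t)=\frac{\Lambda}{1+\Delta e^{-2\sigma a\Lambda t}},\qquad \Delta=\frac{\Lambda-f_0}{f_0},\quad \sigma=\operatorname{sign}f_0. \tag{5}$$

*The remaining cases, in which these expressions are undefined or degenerate, are as follows. If $f_0=\Lambda$ or $C=f_0=0$, then $f^0$ is constant. If $C=\Lambda=0$, then $f^0(t)=f_0/(1+2a|f_0|t)$.*

**Remark.** Lyu et al. state Eq. (5) with $\sigma=1$ for both $v(0)=w(0)$ and $v(0)=-w(0)$. The second case requires $\sigma=-1$. For example, with $\Lambda=1$ and $f_0=-1$, their expression is $1/(1-2e^{-2at})$, which has a pole at a positive time. The solution is $1/(1-2e^{2at})$, which tends to zero.

### 3.3 Proof of Theorem 3.1

**Step I: the expansion.** We use one textbook fact: the solution of an ODE with a $C^\infty$ right-hand side is jointly $C^\infty$ in time, initial value and parameters wherever it exists (Hartman, 2002, Chapter V). Eq. (3) is polynomial and its solutions are global. Hence $\partial_\epsilon f$ and $\partial_\epsilon^2f$ are bounded on the compact set given by $\tau\in[0,T]$, $\epsilon\in[0,1]$ and Assumption 3.1. Taylor's theorem gives (i).

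From now on $\epsilon=0$, so $H=G$, and we write $f$ for $f^0$.

**Step II: two scalars.** Let $r=f-\Lambda$ and $k=v^TGv+w^TGw$. Since $|u|^2=\Lambda^2+1$, we have $pG^2=aG$, and Eq. (2) gives

$$\dot r=\dot f=-ark,\qquad \dot k=-4arf. \tag{6}$$

Thus $k^2-4f^2$ has derivative zero. Since $k\pm2f=(v\pm w)^TG(v\pm w)\geq0$, we obtain

$$k^2-4f^2=2C,\qquad k\geq2|f|. \tag{7}$$

Also $r(t)=r(0)\exp(-a\int_0^tk)$. So either $f\equiv\Lambda$, or $r$ never vanishes.

**Step III: one linear equation.** Suppose $C>0$ and $f_0\neq\Lambda$. Eq. (7) says that $(k+\lambda)(k-\lambda)=4r(f+\Lambda)$. In terms of $m=(k+\lambda)/r$, this is

$$m(k-\lambda)=4(f+\Lambda). \tag{8}$$

By Eqs. (6) and (8),

$$\boxed{\;\dot m=\frac{\dot k}{r}-m\,\frac{\dot r}{r}=a(mk-4f)=a(\lambda m+4\Lambda).\;} \tag{9}$$

Therefore $\lambda m+4\Lambda=Re^{a\lambda t}$. Using $\lambda^2-4\Lambda^2=2C$ and $k(0)=\sqrt{4f_0^2+2C}$, the initial value is

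$$R=\frac{\lambda k(0)+2C+4\Lambda f_0}{f_0-\Lambda}=2(\lambda-2\Lambda)P=-2(\lambda+2\Lambda)Q. \tag{10}$$

The last two equalities are just the definitions of $P$ and $Q$.

**Step IV: reading off the output.** Substituting $k=mr-\lambda$ and $f=r+\Lambda$ in Eq. (8) gives $(m^2-4)r=2\lambda m+8\Lambda$. Moreover $|m|>2$, because $k+\lambda>2|f|+2|\Lambda|\geq2|r|$. Hence

$$r=\frac{\lambda-2\Lambda}{m+2}+\frac{\lambda+2\Lambda}{m-2}.$$

By Eq. (10), the denominators are given by

$$\lambda(m+2)=2(\lambda-2\Lambda)(1+Pe^{a\lambda t}),\qquad \lambda(m-2)=-2(\lambda+2\Lambda)(1+Qe^{a\lambda t}).$$

This is Eq. (4), and (ii) is proved.

**Step V: the case $C=0$.** If $v(0)=\pm w(0)$, then one of $g_0,h_0$ vanishes and $\pm f_0=w(0)^TGw(0)\geq0$. Whenever $C=0$, Eq. (7) gives $k=2|f|$, so $\dot f=-2a|f|(f-\Lambda)$. By uniqueness, $f$ either vanishes identically or keeps its initial sign $\sigma$. In the latter case,

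$$\frac{d}{dt}\frac1f=2\sigma a\Big(1-\frac\Lambda f\Big).$$

For $\Lambda\neq0$ this gives $\Lambda/f-1=\Delta e^{-2\sigma a\Lambda t}$, which is Eq. (5). For $\Lambda=0$ it gives $1/f=1/f_0+2\sigma at$. $\blacksquare$

## 4 Accuracy Along the Whole Trajectory

Theorem 3.1(i) justifies the formal expansion on the time scale $1/(p\psi)$ of the dynamics. Scaling laws also concern much longer times, so it is useful to know when the time limit can be removed.

**Proposition 4.1.** *Fix $\Lambda$ and the rescaled initial weights $\bar v(0),\bar w(0)$. Suppose that $C>0$ or $\Lambda f_0>0$. Then there are constants $K$ and $\psi_0$, depending only on these data, such that for all $\psi\geq\psi_0$ and all $t\geq0$,*

$$|f(t)-f^0(t)-\epsilon f^1(t)|\le K\epsilon^2,\qquad |f^1(t)|\le K.$$

**Remark.** The condition holds for almost every initialization. When $\Lambda>0$, it also holds for $v(0)=w(0)$ with $f_0\neq0$. Appendix B gives the proof, together with an example showing that the condition cannot simply be dropped.

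## 5 Conclusion

For unbalanced initializations, the zeroth-order MSFR dynamics of linear self-attention reduces to the linear equation (9). The initial value of this equation supplies both constants in the formula of Lyu et al. (2025), and partial fractions supply its two terms. The balanced case is logistic. We have not re-derived the scaling exponents that those authors deduce from the theorem, or the explicit form of $f^1$ that their Appendix J gives for special initializations. Neither is part of the theorem.

## Appendix

- Appendix A discusses earlier solutions and their relation to our proof.
- Appendix B proves Proposition 4.1.

## A Additional Related Works

Zhang et al. (2025) showed that linear attention with merged keys and queries is equivalent to a two-layer linear network on suitable features. For such networks, the conserved imbalance and the logistic solution go back to Saxe et al. (2014). Tarmoun et al. (2021) and Kunin et al. (2024) gave exact solutions for unbalanced weights.

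The ingredients of our Step II are known. The identity $pG^2=aG$ and the conservation of $C$ are in Lyu et al. (2025). The closed system for kernel and error, with its conservation law, appears in Bordelon & Pehlevan (2022, Appendix F.1). Min et al. (2021, Section 3.1) give the same relation between rate, imbalance and output.

Parametrizing a conic by the slope of a chord is the classical device behind Euler's substitutions. Our contribution is to take the chord through $(\Lambda,-\lambda)$, which makes the flow linear and yields Eq. (4) with its stated constants. We have not found Eq. (9) in earlier work.

**Comparison to Lyu et al. (2025).** Steps III and IV replace the following parts of their Appendix E.2: both Riccati equations, two successive substitutions, both second-order equations, the relation among four constants, and the quadratic for $P$ with its choice of root.

**Comparison to Xu & Ziyin (2025) and Nam et al. (2025).** These are the closest compact solutions for general initializations (Theorem 1 and Theorem H.1, respectively). They write the sum and difference of the weights in terms of one scale factor. To reach Eq. (4) this way, one must solve the Riccati equation for that factor, form the output from the factor and its reciprocal, decompose the result, and convert the constants into $P$ and $Q$. Factoring the Riccati equations of Lyu et al. directly also leaves a nonlinear equation to integrate and the constants to convert. In our proof, the differential equation is linear from the outset, and $P$ and $Q$ are multiples of the single initial value $R$.

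**Comparison to Olmin & Lindsten (2024).** Their Proposition 1 solves a scalar flow of the same type by separation of variables. A combination of the same form as the numerator of $P$ appears when they fit the initial condition. We keep $k$ as a variable instead of eliminating it through a square root, so no such integral arises.

## B Proof of Proposition 4.1

We use the accumulated error as a coordinate. This is a standard device for linear networks; see, for example, Bordelon & Pehlevan (2023, Appendix I.3).

**Step I: a scalar equation.** Let $\theta(\tau)=\int_0^\tau(\Lambda-f)$, and put $\eta=\bar v(0)+\bar w(0)$ and $\rho=\bar v(0)-\bar w(0)$. Eq. (3) gives $\bar v+\bar w=e^{\theta M}\eta$ and $\bar v-\bar w=e^{-\theta M}\rho$. Hence

$$f=F(\theta,\epsilon):=\tfrac14\left(\eta^TMe^{2\theta M}\eta-\rho^TMe^{-2\theta M}\rho\right),\qquad \theta'=\Lambda-F(\theta,\epsilon),\quad\theta(0)=0.$$

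The function $F$ is smooth. With $\mu=\Lambda^2+1$,

$$F(\theta,0)=\tfrac14\left(g_0e^{2\mu\theta}-h_0e^{-2\mu\theta}\right).$$

**Step II: an invariant interval.** If $C>0$, the range of $F(\cdot,0)$ is $\mathbb R$. If $C=0$ and $\Lambda f_0>0$, the range is the open half-line with the sign of $f_0$. In both cases the range contains $\Lambda$, and $F_\theta(\cdot,0)>0$.

Choose $I=[\theta_-,\theta_+]$ containing $0$ such that $F(\theta_-,0)<\Lambda<F(\theta_+,0)$. By continuity, there are $c,\epsilon_0>0$ such that for $|\epsilon|\le\epsilon_0$ these inequalities persist and $F_\theta\geq c$ on $I$. The vector field points inward at both ends of $I$, so $\theta$ stays in $I$. Each partial derivative of $F$ is therefore bounded along the trajectory, uniformly in $\tau\geq0$ and $|\epsilon|\le\epsilon_0$.

**Step III: bounded derivatives.** For $j=1,2$, the derivative $\theta_j=\partial_\epsilon^j\theta$ satisfies

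$$\theta_j'=-F_\theta\theta_j-b_j,\qquad\theta_j(0)=0,$$

where

$$b_1=F_\epsilon,\qquad b_2=F_{\theta\theta}\theta_1^2+2F_{\theta\epsilon}\theta_1+F_{\epsilon\epsilon}.$$

Since $F_\theta\geq c$, variation of constants gives $|\theta_j|\le\sup|b_j|/c$. This bounds $\theta_1$, then $b_2$, then $\theta_2$. Consequently $\partial_\epsilon^jf=F_\theta\theta_j+b_j$ is uniformly bounded for $j=1,2$. Taylor's theorem gives the proposition with $\psi_0=1/\epsilon_0$. $\blacksquare$

**An example without the condition.** Take $p>0$, $\Lambda=1$ and $\bar v(0)=\bar w(0)=(e_s,-1)$. This vector is orthogonal to $u$, so the zeroth-order weights do not move, and $f^0\equiv0$ and $f^1\equiv1$. For every $\epsilon>0$, however, $M$ is positive semidefinite and $M\eta\neq0$, while $\rho=0$. Thus $F(\cdot,\epsilon)$ increases from $0$ to $\infty$, and $f(t)\to1$. The remainder tends to $1-\epsilon$, so it is not $O(\epsilon^2)$ uniformly in time.
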